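\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\oms}{\Omega_{s+}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\posp}{\operatorname{Span}_{+}}
\DeclareMathOperator{\rank}{Rank}

\begin{document}
\title{A Short Proof of the Controllability Test for Linear Systems with Nonnegative Sparse Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time linear system whose inputs are nonnegative and have at most $s\geq1$ nonzero entries, at positions that may change with time. Joseph showed that such a system is controllable exactly when two eigenvector conditions hold and $s$ is at least the nullity of the state-transition matrix. We give a short proof of this theorem for arbitrary real system matrices. The proof needs no Jordan form and assumes no earlier controllability criterion. Beyond linear algebra, it uses only Carath\'eodory's theorem and basic properties of convex cones. Its main step adapts B\'ar\'any's nearest-point argument: a best approximation to the target can be reached with few active inputs, so it leaves a long idle interval, which could be used to reduce any remaining error. For controllable systems, the argument also shows that sparsity multiplies the worst-case number of steps by at most the state dimension.
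\end{abstract}

\section{Introduction}
A linear system is controllable if its inputs can move it between any two states. For unconstrained inputs, the Popov--Belevitch--Hautus test decides this property from the left eigenvectors of the state-transition matrix~\cite{hautus}. Joseph~\cite{joseph} found a test of the same kind for discrete-time systems whose inputs are both nonnegative and sparse. The subject of this paper is a simpler proof of that test.

\subsection{Motivation}
Nonnegative sparse inputs model actuators that push in one direction only, few of which can run at once. These inputs do not generally form a convex set, so an unreachable state need not be separated from the reachable set by a hyperplane. Even so, Joseph's theorem says that the two constraints do not interact: a system that is controllable under each of them is controllable under both. We look for a direct reason why this is so.

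\subsection{Related work}
\subsubsection{Sparsity constraint}
Joseph and Murthy~\cite{josephmurthy} proved that a controllable system remains controllable with $s$-sparse inputs of either sign, $s\geq1$, exactly when $s$ is at least the nullity of the state-transition matrix. Ballotta, Joseph and Thete~\cite{ballotta} used the kernels and column spaces of the powers of this matrix to build actuator schedules. Overviews of the area are given in~\cite{monograph,survey}.

\subsubsection{Nonnegativity constraint}
Brammer~\cite{brammer} treated nonnegative inputs in continuous time. In discrete time, the criterion is due to Evans and Murthy~\cite{evans} for one input and to Son~\cite{son} for several. A classical route to such criteria is to find an eigenvector in an invariant cone, as in the Krein--Rutman theorem~\cite{krein}.

\subsubsection{Both constraints}
The closest work is~\cite{joseph}, and we are not aware of a different proof of its theorem. That proof takes the criteria of~\cite{josephmurthy,son} as given. It splits the system using the Jordan form, handles the nilpotent part one level at a time, and handles the invertible part through an auxiliary system with a modified input matrix.

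\subsection{Our contributions}
We prove the theorem of~\cite{joseph} in full from textbook facts about cones. The criteria of~\cite{josephmurthy,son} follow as special cases. For systems that pass the test, we also bound the number of steps in terms of the number needed with nonnegative inputs alone.

Several ideas are borrowed. From~\cite{joseph} we keep the plan of reserving the last inputs for the zero eigenvalue and making them sparse by a Carath\'eodory-type reduction. The nearest-point argument comes from B\'ar\'any's proof of the colorful Carath\'eodory theorem~\cite{barany}. Our contribution is to apply that argument with time intervals as the colors, and to replace the Jordan decomposition by the iteration of one set identity. Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|r|l|}
\hline
$\|u\|_0$ & Number of nonzero entries of $u$\\
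$\|x\|$ & Euclidean norm of $x$\\
$\leq,\ \geq$ & Entrywise comparison of real vectors\\
$A\R^N$ & Column space of $A\in\R^{N\times N}$\\
$\posp\{Z\}$ & Nonnegative combinations of the columns of $Z$\\
$\mathcal{X}+A\mathcal{Y}$ & $\{x+Ay: x\in\mathcal{X},\ y\in\mathcal{Y}\}$\\
\hline
\end{tabular}
\end{table}

\section{Nonnegative Sparse Controllability}
Fix $A\in\R^{N\times N}$, $B\in\R^{N\times m}$ and an integer $s\geq1$. The system is
\begin{equation}\label{eq:sys}
x_k=Ax_{k-1}+Bu_k,\qquad u_k\in\oms,
\end{equation}
with the admissible set
\begin{equation*}
\oms=\{u\in\R^m: u\geq0,\ \|u\|_0\leq s\}.
\end{equation*}
As in~\cite{joseph}, it is called \emph{nonnegative $s$-sparse controllable} if, for all $x,x'\in\R^N$, some admissible input sequence of finite length $K\geq1$ leads from $x_0=x$ to $x_K=x'$.

We number the inputs backwards from the final time, $v_k=u_{K-k}$. The states reachable from the origin in $K$ steps then form the set
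\begin{equation*}
\cR_K=\Big\{\sum_{k=0}^{K-1}A^kBv_k: v_k\in\oms\Big\},\qquad \cR_0=\{0\}.
\end{equation*}
Splitting the sum gives, for all $n,T\geq0$,
\begin{equation}\label{eq:split}
\cR_{n+T}=\cR_n+A^n\cR_T.
\end{equation}
The state $x'$ is reachable from $x$ in $K$ steps exactly when $x'-A^Kx\in\cR_K$. Hence the system is controllable if $\cR_K=\R^N$ for some $K\geq 1$.

\section{Preliminaries}
We use the following standard facts from convexity; see~\cite[Sections~11 and~17--19]{rockafellar}.

\begin{known}[Carath\'eodory]\label{thm:cara}
In a real vector space of dimension $d$, a nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent subfamily, and thus of at most $d$ of the vectors.
\end{known}

\begin{known}\label{thm:cones}
Let $\cC\subseteq\R^N$ be a convex cone.
\begin{enumerate}[label=(\arabic*)]
\item If $\cC=\posp\{Z\}$ for a matrix $Z$, then $\cC$ is closed, and $\cC\neq\R^N$ exactly when $z\tran Z\leq0$ for some $z\neq0$.
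\item If $\cC\neq\{0\}$ is closed and $\cC\cap(-\cC)=\{0\}$, then $\cC$ has an extreme ray. That is, there is a nonzero $w\in\cC$ such that, whenever $w=a+b$ with $a,b\in\cC$, both $a$ and $b$ are nonnegative multiples of $w$.
\end{enumerate}
\end{known}

\section{Necessary and Sufficient Conditions}
The result to be proved is the following.

\begin{theorem}[{Joseph~\cite[Theorem~1]{joseph}}]\label{thm:main}
Let $s\geq1$. The system~\eqref{eq:sys} is nonnegative $s$-sparse controllable if and only if all three conditions below hold.
\begin{enumerate}[label=(\roman*)]
\item\label{c:pbh} No $\lambda\in\C$ and nonzero $z\in\C^N$ satisfy $z\tran A=\lambda z\tran$ and $z\tran B=0$.
\item\label{c:pos} No real $\lambda\geq0$ and nonzero $z\in\R^N$ satisfy $z\tran A=\lambda z\tran$ and $z\tran B\leq0$.
\item\label{c:rank} $s\geq N-\rank\{A\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
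\end{proof}

The proof does not use the two earlier criteria, so it also establishes them.
\begin{itemize}
\item Take $s=m$. Condition~\ref{c:pbh} at $\lambda=0$ says that $[A\ \ B]$ has rank $N$, which implies~\ref{c:rank}. So~\ref{c:pbh} and~\ref{c:pos} characterize controllability with nonnegative inputs, as in~\cite{son}.
\item Replace $B$ by $[B\ \ {-B}]$. This amounts to allowing $s$-sparse inputs of either sign, and it makes~\ref{c:pos} a consequence of~\ref{c:pbh}. So~\ref{c:pbh} and~\ref{c:rank} characterize controllability with $s$-sparse inputs, as in~\cite{josephmurthy}.
\end{itemize}

\subsection{Number of steps}
Let $n\geq0$ be the least integer with $\rank\{A^{n+1}\}=\rank\{A^n\}$, and put
\begin{equation*}
\cV=A^n\R^N,\qquad q=\dim\cV.
\end{equation*}
The column spaces of the powers of $A$ are nested, so $A\cV=\cV$ and
\begin{equation}\label{eq:stable}
A^t\R^N=\cV\quad\text{for all }t\geq n.
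\end{equation}
The rank drops at each of the first $n$ powers, so $n+q\leq N$.

\begin{cor}\label{cor:steps}
Let $s\geq1$ and assume~\ref{c:pbh}--\ref{c:rank}. Let $L$ be the least positive integer with $\posp\{[B\ \ AB\ \cdots\ A^{L-1}B]\}=\R^N$, and let $K^*$ be the least integer with $\cR_{K^*}=\R^N$. Both integers exist, and
\begin{equation*}
L\leq K^*\leq n+\lceil q/s\rceil L\leq NL.
\end{equation*}
\end{cor}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

The bound $n+\lceil q/s\rceil L$ is attained by $A=-I$ and $B=I$ for every $1\leq s\leq N$. Here $n=0$, $q=N$ and $L=2$. To reach $(-1,\ldots,-1)\tran$ from the origin, each of the $N$ actuators must be active in some $v_k$ with $k$ odd. This takes at least $2\lceil N/s\rceil$ steps.

\subsection{Comparison with the original proof}
The lemma numbers from~\cite{joseph} below refer to its arXiv version.
\begin{itemize}
\item \emph{Zero eigenvalue:} Lemma~1 of~\cite{joseph} sorts the rows of a Jordan basis into levels and computes their ranks, and its Lemma~3 is then applied at each level. Here, one application of Theorem~\ref{thm:cara} gives $\R^N=\cR_1+A\R^N$, and this identity is substituted into itself.
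\item \emph{Nonzero eigenvalues:} Lemma~2 of~\cite{joseph} prescribes a schedule and applies Son's criterion to an auxiliary system. The auxiliary input matrix depends on the horizon, so that route also needs a horizon that works uniformly for these systems. Here, minimizing a distance selects the schedule, and no auxiliary system arises.
\item \emph{Prerequisites:} The proof in~\cite{joseph} quotes two controllability theorems. The one ingredient of this kind that we need is proved in Appendix~\ref{app:window}, without a fixed-point theorem.
\end{itemize}

\section{Conclusions}
We gave an elementary proof of Joseph's test for nonnegative $s$-sparse controllability, $s\geq1$. It shows why the two constraints do not interact. The last inputs must correct the state modulo the column space of $A$, which takes at most $N-\rank\{A\}$ actuators per step. The remaining work can be spread over time. We have not studied the input energy of the resulting schedules.

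\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Necessity.} Suppose the system is controllable, and start it at $x_0=0$. If $z\tran A=\lambda z\tran$, then
\begin{equation*}
z\tran x_k=\lambda z\tran x_{k-1}+z\tran Bu_k.
\end{equation*}
A pair $(\lambda,z)$ violating~\ref{c:pbh} would give $z\tran x_k=0$ for all $k$, and a pair violating~\ref{c:pos} would give $z\tran x_k\leq0$ for all $k$. In either case some real state would be unreachable. Next, every state has the form $Ax+Bu$ with $\|u\|_0\leq s$. So $\R^N$ is covered by finitely many subspaces of dimension at most $\rank\{A\}+s$, one for each support of $u$. Since $\R^N$ is not a finite union of proper subspaces, \ref{c:rank} follows.

\emph{Sufficiency.} Assume~\ref{c:pbh}--\ref{c:rank}. We need one lemma, which does not involve sparsity.

\begin{lemma}\label{lem:window}
Under~\ref{c:pbh} and~\ref{c:pos}, there is an integer $L\geq1$ such that, for $z\in\R^N$,
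\begin{equation}\label{eq:window}
z\tran A^kB\leq0\ \text{ for all }0\leq k<L\quad\Longrightarrow\quad z=0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

Take $n$ and $\cV$ as in~\eqref{eq:stable}, and put $T=(N+1)L$. We show that
\begin{enumerate}[label=(\alph*)]
\item\label{s:last} $\cR_n+\cV=\R^N$;
\item\label{s:first} $A^n\cR_T=\cV$.
\end{enumerate}
By~\eqref{eq:split}, these give $\cR_{n+T}=\R^N$, which proves the theorem.

\emph{Proof of~\ref{s:last}.} By~\ref{c:pos} at $\lambda=0$, no $z\neq0$ satisfies $z\tran[B\ \ A\ \ {-A}]\leq0$. Hence $\posp\{B\}+A\R^N=\R^N$, by Theorem~\ref{thm:cones}(1). In other words, the columns of $B$ positively span the quotient $\R^N/A\R^N$. This quotient has dimension at most $s$ by~\ref{c:rank}, so Theorem~\ref{thm:cara} applied in it gives
\begin{equation*}
\R^N=\cR_1+A\R^N.
\end{equation*}
Substituting this identity into itself and using~\eqref{eq:split}, we get $\R^N=\cR_j+A^j\R^N$ for every $j\geq0$. The case $j=n$ is~\ref{s:last}.

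\emph{Proof of~\ref{s:first}.} The set $A^n\cR_T$ lies in $\cV$. It is closed, being a finite union of finitely generated cones, one for each choice of supports. Given $x\in\cV$, let
\begin{equation}\label{eq:nearest}
y=\sum_{k=n}^{n+T-1}A^kBv_k,\qquad v_k\in\oms,
\end{equation}
be a point of $A^n\cR_T$ nearest to $x$. We must show that the error $z=x-y\in\cV$ is zero.

Apply Theorem~\ref{thm:cara} to those columns of the matrices $A^kB$ that have positive coefficients in~\eqref{eq:nearest}. This enlarges no support, and it lets us assume that at most $N$ of the $v_k$ are nonzero. The range of $k$ consists of $N+1$ consecutive blocks of length $L$. So $v_k=0$ throughout some block $t\leq k<t+L$, where $t\geq n$.

Let $k$ lie in this block, and let $b$ be a column of $B$. Since $s\geq1$, the point $y+\varepsilon A^kb$ belongs to $A^n\cR_T$ for every $\varepsilon>0$. By the choice of $y$,
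\begin{equation*}
0\leq\|z-\varepsilon A^kb\|^2-\|z\|^2=-2\varepsilon z\tran A^kb+\varepsilon^2\|A^kb\|^2.
\end{equation*}
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $z\tran A^kb\leq0$. Thus $(z\tran A^t)A^jB\leq0$ for $0\leq j<L$, and~\eqref{eq:window} yields $z\tran A^t=0$. By~\eqref{eq:stable}, $z$ is orthogonal to $\cV$. As $z\in\cV$, it is zero.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
The lemma is the dual form of the sufficiency part of Son's criterion~\cite{son}, and we claim no novelty for it. We take the invariant-cone route. In place of the Krein--Rutman theorem, we find the eigenvector by an extreme-ray argument of the kind used by Choquet and Deny~\cite{choquet}.

By compactness of the unit sphere, a decreasing sequence of nonzero closed cones in $\R^N$ has a nonzero intersection. It is therefore enough to show that the closed convex cone
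\begin{equation*}
\cD=\{z\in\R^N: z\tran A^kB\leq0\text{ for all }k\geq0\}
\end{equation*}
equals $\{0\}$. Note that $A\tran\cD\subseteq\cD$. The subspace $\cD\cap(-\cD)$ is invariant under $A\tran$ and annihilated by $B\tran$. It is zero, since otherwise its complexification would contain an eigenvector of $A\tran$ violating~\ref{c:pbh}.

Suppose that $\cD\neq\{0\}$. Choose $c>0$ such that $M=cI+A\tran$ is invertible. Since $M\cD\subseteq\cD$, the nonzero closed convex cones $M^j\cD$ decrease with $j$. Hence
\begin{equation*}
\cE=\bigcap_{j\geq0}M^j\cD
\end{equation*}
is a nonzero closed convex cone inside $\cD$. We have $M\cE=\cE$ because $M$ is invertible, and $A\tran\cE\subseteq\cE$ because $A\tran$ commutes with $M$.

By Theorem~\ref{thm:cones}(2), some $w\neq0$ spans an extreme ray of $\cE$. Write
\begin{equation*}
w=Mz=cz+A\tran z,\qquad 0\neq z\in\cE.
\end{equation*}
Both summands lie in $\cE$, so both are nonnegative multiples of $w$. Therefore $A\tran z=\lambda z$ for some $\lambda\geq0$. Also $z\tran B\leq0$, because $z\in\cD$. This contradicts~\ref{c:pos}.\hfill$\blacksquare$

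\section{Proof of Corollary~\ref{cor:steps}}\label{app:steps}
By Theorem~\ref{thm:cones}(1), the property defining $L$ is equivalent to~\eqref{eq:window}. So $L$ exists by Lemma~\ref{lem:window}, and $K^*$ exists by Appendix~\ref{app:main}. The first inequality holds because admissible inputs are nonnegative. The last follows from $n+q\leq N$.

For the middle inequality, it suffices to prove Statement~\ref{s:first} with $T=\lceil q/s\rceil L$. This is trivial if $q=0$. Otherwise, choose $x$, $y$ and $z$ as in~\eqref{eq:nearest}, and suppose that $z\neq0$. By Theorem~\ref{thm:cara}, we may assume that the columns with positive coefficients in~\eqref{eq:nearest} are linearly independent. Each such coefficient can be changed slightly in either direction without leaving $A^n\cR_T$. Since $y$ is a nearest point, these columns are orthogonal to $z$. They lie in $\cV$, as does $z$, so there are at most $q-1$ of them.

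Consequently, at most $(q-1)/s<\lceil q/s\rceil$ of the $v_k$ have $s$ nonzero entries. In one of the $\lceil q/s\rceil$ blocks of length $L$, every $v_k$ therefore has $\|v_k\|_0<s$, and it stays admissible when any one entry is increased. The last paragraph of Appendix~\ref{app:main} applies to this block and gives $z=0$, a contradiction.\hfill$\blacksquare$

\end{document}
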